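# When Is Little Enough? The Value of Unlabeled Data in Hard-Label Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated co-training, $m$ clients with $n$ examples each label a public dataset by majority vote. We ask how accurate one such vote can be if the local algorithms are chosen optimally. The answer depends on whether clients may study the unlabeled data before voting. If they may not, the minimax error for halfspaces in any fixed dimension at least two is $\Theta(1/(n\min\{n,\log m\}))$ for all $m\ge(\log n)^2$. A federation is then worth only $n\log m$ examples, and never more than $n^2$. If they may, every class of VC dimension $d$ admits error $O\big(\frac dn(\log(mn)/m)^{1/(4d)}\big)$, and an exponent of order $1/d$ is best possible. Unlabeled data thus reduces the required number of clients from exponential to polynomial, without any assumption on the marginal distribution.

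## 1 Introduction

*How many examples is a majority vote of $m$ clients worth?* In federated co-training (FedCT), Abourayya et al. (2025) let clients share hard labels on a public unlabeled dataset $U$ and train on the majority labels. They find that FedCT is more accurate than PATE (Papernot et al. 2017), which also votes on hard labels, and they credit collaboration. The two methods differ in a second respect, though. Clients in FedCT come to train on $U$, whereas teachers in PATE only evaluate a finished model on it.

We isolate this second difference by studying a single vote. For a class of VC dimension $d$, one client can reach error of order $d/n$, and pooling all data gives $d/(mn)$. Unlabeled data improves neither minimax rate, so one might expect it to be equally useless for voting. We show that it makes an exponential difference, already for halfplanes.

The contributions of this paper are:

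- (i) The minimax error, up to constants, of voting on halfspaces when clients do not use $U$ (Props. 1 and 2);
- (ii) A signed self-training algorithm that uses $U$ to make the error decay polynomially in $m$ for every VC class (Prop. 3);
- (iii) A lower bound showing that the exponent of this decay is optimal up to a constant factor (Prop. 4).

## 2 Related Work

**Majority votes:** Following Simon (2015), Hanneke (2016), and Aden-Ali et al. (2024), Rawal and Zhivotovskiy (2026) prove that a majority of three consistent classifiers trained on disjoint samples is an optimal PAC learner. This settles our question for constant $m$, but gives no decay in $m$. For hard-label distillation, Achanta and Reed (2026) give a Condorcet bound that assumes each client is better than chance at the point in question. We determine on how much of the distribution such an advantage can be arranged. Zhang, Duchi, and Wainwright (2013) reduce the analogous bias in one-shot parameter averaging. We know of no earlier minimax analysis of hard-label voting as $m$ grows.

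**The value of unlabeled data:** In centralized learning, unlabeled data cannot improve distribution-free minimax rates (see Göpfert et al. 2019). With one example per client, Daniely and Feldman (2019) bound the power of non-interactive private learning by margin complexity. Their lower bound persists with unlabeled data, whereas Prop. 1 does not, and Prop. 1 holds for every $n$ at VC dimension two. Feldman and Ghazi (2017) use hyperplanes over finite fields to separate statistical queries of different arities. Prop. 4 uses the same kind of class.

**Techniques:** Prop. 1 follows the growth argument of Beigel (1994) for ODD-MAX-BIT. We need an average-case version, which we obtain from logarithmic potentials. Prop. 2 combines the sampling arguments of Clarkson and Shor (1989) with polynomial extrapolation, which also produces an $n\log n$ horizon in species estimation (Orlitsky, Suresh, and Wu 2016). Prop. 3 builds on the one-inclusion predictor of Haussler, Littlestone, and Warmuth (1994). Undoing a channel by a signed inverse is familiar from population recovery (Moitra and Saks 2013) and quantum error mitigation (Temme, Bravyi, and Gambetta 2017).

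## 3 Voting without Unlabeled Data

**Preliminaries:** Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ be a known class, $h\in\mathcal H$ an unknown target, and $\mathcal D$ an unknown distribution on $\mathcal X$. Each of $m$ clients, with $m\ge3$ odd, holds $n$ examples drawn from $\mathcal D$ and labeled by $h$. The points of $U$ and a further public point $x$ are also drawn from $\mathcal D$, and all draws are independent. Client $i$ casts a vote $L^i(x)\in\{\pm1\}$. The *error* of the protocol is
$$\mathbb P\Big(\operatorname{sign}\sum_{i=1}^m L^i(x)\ne h(x)\Big).$$
To label an entire public dataset, split it into halves and let each serve as $U$ for the other.

Clients may run different, arbitrary algorithms with private and public randomness. A protocol is *inductive* if $L^i(x)$ depends only on the client's examples, the randomness, and $x$. This covers the teachers of PATE and the first vote of FedCT. A protocol is *semi-supervised* if votes may also depend on $U$, whose finite size the protocol chooses.

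We write $R_{\rm ind}(\mathcal H)$ and $R_{\rm ss}(\mathcal H)$ for the corresponding minimax errors over $(\mathcal D,h)$, and set
$$\ell=\min\{n,\log m\}.$$
Logarithms are natural unless marked otherwise, and we assume the usual measurability conditions.

**A Barrier for Inductive Clients:** An *upper halfplane* labels the points above a non-vertical line in $\mathbb R^2$ as positive. This class has VC dimension two.

**Proposition 1.** *There is an absolute constant $c>0$ such that, for all $n$ and $m$, upper halfplanes satisfy $R_{\rm ind}\ge c/(n\ell)$.*

The proof, in App. A, nests parabolas with alternating labels inside one another. If the vote were usually right on the innermost parabola, its expected margin would have to grow geometrically with the depth. But the margin is at most $m$.

The bound also covers qualified majorities if undecided points count as errors, since a correct qualified majority is a correct majority.

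**Attaining the Barrier:** The logarithmic gain can be achieved.

**Proposition 2.** *For halfspaces in $\mathbb R^p$ and $m\ge(\log n)^2$, we have $R_{\rm ind}\le C_p/(n\ell)$, where $C_p$ depends only on $p$.*

Each client trains one support vector machine and uses held-out examples to weight its vote. In expectation, the weights concentrate on the rare machines with error $O(1/(n\ell))$. App. B contains the proof. Together, Props. 1 and 2 determine $R_{\rm ind}$ up to constants for every fixed $p\ge2$.

**Soft Labels:** The instances behind Prop. 1 are difficult because the labels are hard. On those instances, inductive clients whose scores in $[-1,1]$ are averaged reach error $2/(mn)$ (App. A).

## 4 Voting with Unlabeled Data

**One-Inclusion Prediction:** Let $\mathcal H$ have VC dimension at most $d$, where $d\ge1$. Let $V\subseteq\{\pm1\}^k$ be the set of its labelings of $x_1,\dots,x_k$, and join two labelings if they differ in exactly one coordinate. Haussler, Littlestone, and Warmuth (1994) show that this graph has an orientation with all out-degrees at most $d$.

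To predict an erased coordinate, take the unique completion in $V$, or the head of the edge if there are two completions. We make this rule equivariant under permutations by applying it after a uniformly random reordering of the points.

Let $A$ be the stochastic matrix on $V$ that erases a uniformly random coordinate and predicts it. Its diagonal entries are at least $1-d/k$, so
$$A=\Big(1-\frac dk\Big)I+\frac dk\,\Gamma\tag{1}$$
for a stochastic matrix $\Gamma$. Both matrices are determined by the unlabeled points.

**A Signed Self-Training Approach:** In Algorithm 1, a client extends its sample to size $M$ by pseudo-labeling one point at a time. It cancels the resulting mistakes, in expectation, by applying $A^{-1}$. This inverse has negative entries, so the client sometimes votes against its own prediction.

> **Algorithm 1: Signed Self-Training (one client)**
>
> **Input:** points $x_1,\dots,x_n$ with label vector $g$, where $n\ge2d$; points $x_{n+1},\dots,x_M$ of $U$ that no other client uses; the point $x$.
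>
> 1. Set $\sigma\leftarrow1$.
> 2. For $k=n+1,\dots,M$:
>    - extend $g$ by the one-inclusion prediction for $x_k$;
>    - draw $J\in\{0,1,\dots\}$ with $\mathbb P(J=j)\propto(d/(k-d))^j$;
>    - move $g$ by $J$ steps of the chain $\Gamma$ for $x_1,\dots,x_k$;
>    - set $\sigma\leftarrow(-1)^J\sigma$.
> 3. Vote $\sigma$ times the one-inclusion prediction for $x$ given $g$.

**Proposition 3.** *If $\mathcal H$ has VC dimension at most $d$ and $n\ge2d$, then*
$$R_{\rm ss}(\mathcal H)\le\frac{20d}{n}\Big(\frac{\log(mn)}m\Big)^{1/(4d)}.$$
*Each client needs at most $nm^{1/(4d)}$ unlabeled points.*

The proof, in App. C, shows that the expected vote is exactly proportional to that of a client with $M$ correctly labeled examples. Combining Props. 1 and 3 gives the separation.

**Corollary 1.** *Consider upper halfplanes with $n\ge4$ and $K\ge2$. Error $1/(Kn)$ requires at least $e^{cK}$ inductive clients, and no number of them suffices if $K>n/c$. It is attained by $O(K^8\log(Kn))$ semi-supervised clients.*

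**Unlabeled Sample Complexity:** Algorithm 1 guarantees error $O(d/M)$ while reading fewer than $M$ unlabeled points per client. A client that reads its own block of $N$ such points can be simulated by an inductive client with $n+N$ examples. By Prop. 1, the error on halfplanes is then at least $c/((n+N)\log m)$. Among protocols with disjoint blocks, the total $n+N$ used by Algorithm 1 on halfplanes is therefore optimal up to a factor $O(\log m)$.

**Dependence on the Dimension:** The exponent in Prop. 3 must deteriorate with $d$, even for more elaborate consensus rules.

**Proposition 4.** *There is an absolute constant $c'>0$ such that for every $d\ge2$, some class of VC dimension at most $d$ satisfies*
$$R_{\rm ss}\ge\frac{c'd}{n}\big(m\max\{1,m/n\}\big)^{-1/(d-1)}\qquad\text{for all }n\ge2d\text{ and all }m.$$
*This remains true if the majority is replaced by any function of $x$, $U$, and the $m$ votes at $x$. If clients run one algorithm on disjoint blocks of $U$ with private randomness, and the consensus is the majority, then $m$ can be replaced by $\sqrt m$.*

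App. D contains the proof. For protocols of the last kind, which include Algorithm 1, the best exponent in the range $m\le n^2$ thus lies between $1/(4d)$ and $1/(2d-2)$.

## 5 Discussion and Conclusion

The public dataset in hard-label sharing has a statistical role in addition to carrying messages. Without it, a vote on halfplanes is worth $n\min\{n,\log m\}$ examples. With it, clients can remove their common bias, and the value of the vote grows polynomially in $m$ for every VC class.

These results concern the consensus labels of one vote on realizable iid data. They do not bound later rounds of FedCT or a student trained on the labels, so they do not by themselves explain the measured gap between FedCT and PATE. We make no privacy claims, and Algorithm 1 need not be computationally efficient. The exact constant in the exponent $\Theta(1/d)$ remains open.

## A Proof of Proposition 1

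Fix an inductive protocol and set
$$B=36m,\qquad k=\min\{n,\lceil\log_2(10B)\rceil\},\qquad \rho=\frac k{12n},\qquad \alpha=\frac{\rho}{3600k^2},$$
$$r=\lceil5\log B\rceil,\qquad q=10^5(mn)^2+1.$$
Since $k=O(\ell)$, it suffices to find an instance with error $\Omega(\alpha)$.

**The instances.** For strings $x,t$ over $[q]$, let $\lambda(x,t)$ be the length of their longest common prefix.

**Lemma 1.** *For every $s\ge0$, the strings in $[q]^s$ can be placed at distinct points of the plane so that each function $h_t(x)=(-1)^{\lambda(x,t)}$, $t\in[q]^s$, is realized by an upper halfplane with no point on its boundary.*

*Proof.* For $s=0$, take a point above a line. Given the points and lines for $s$, obtain those for the strings with first symbol $a\in[q]$ by applying
$$(\xi,\eta)\mapsto(a+\varepsilon\xi,\ a^2+2a\varepsilon\xi-\varepsilon^2\eta).$$
This map exchanges above and below. That is correct when $x$ and $t$ both begin with $a$, because $\lambda$ increases by one.

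As $\varepsilon\to0$, the points of copy $a$ tend to $(a,a^2)$, and its lines tend to the tangent of the parabola there. For small $\varepsilon$, all other copies therefore lie strictly above these lines. That is correct when $\lambda=0$. ∎

We use strings of length $r+1$. For $0\le j\le r$, let $\mathcal D_{t,j}$ be uniform on *level* $j$, the set $\{x:\lambda(x,t)=j\}$. For a probability vector $w$ on $\{0,\dots,r\}$, the instance $(t,w)$ has target $h_t$ and distribution $\sum_jw_j\mathcal D_{t,j}$.

**Reliable votes have a margin.**

**Lemma 2.** *Let $Y$ be a sum of an odd number of independent $\pm1$ variables. If $\mathbb P(Y<0)\le36^{-2}$, then $\mathbb EY\ge1/18$.*

*Proof.* Let $\tau^2=\mathbb EY^2\ge1$. Independence gives
$$\mathbb E(Y-\mathbb EY)^4\le3(\operatorname{Var}Y)^2+4\operatorname{Var}Y\le7\tau^4,$$
so $\|Y\|_4\le3\tau$. By Hölder's inequality, $\mathbb E|Y|\ge\tau^3/\|Y\|_4^2\ge\tau/9$. By Cauchy–Schwarz, $\mathbb EY\ge\mathbb E|Y|-2\tau\sqrt{\mathbb P(Y<0)}\ge\tau/18$. ∎

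**Sign changes force growth.** For $a\in\{\alpha,4\alpha\}$, let $\nu_a$ be the law of $u$ when $1/u$ has the arcsine distribution on $[1/\rho,1/a]$. Put $\nu=(\nu_\alpha+\nu_{4\alpha})/2$. This measure lives on $[\alpha,\rho]$, and the symmetry of the arcsine law gives $\nu([\alpha,2\alpha])\ge1/4$.

Let $\psi(y)=\log\max\{1,|y|\}$, which is 1-Lipschitz. Say that a function $f$ *flips* if, for some $u\in[\alpha,2\alpha]$, the values $f(0)$ and $f(u)$ have opposite signs and both have modulus at least $2$.

**Lemma 3.** *Let $f(u)=\sum_{i=0}^n\binom niu^i(1-u)^{n-i}a_i$ with real $|a_i|\le B$. Then*
$$\mathbb E_{u\sim\nu}\,\psi(f(u))\ge\psi(f(0))-0.2+0.8\cdot\mathbf 1[f\text{ flips}].$$

*Proof.* The claim is trivial if $|f(0)|<1$, so assume otherwise. For $j\ge1$, the coefficient of $u^j$ in $f$ has modulus at most $B\binom nj2^j\le B(2en/j)^j$. Let $Q$ be the truncation of $f$ at degree $k$. If $k=n$, then $Q=f$. Otherwise, on $[0,\rho]$,
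$$|f-Q|\le B\sum_{j>k}2^{-j}\le0.1.$$
Factor $Q(u)=f(0)\prod_\zeta(1-\zeta u)$ over at most $k$ complex numbers $\zeta$.

We use the classical potential of an interval (Ransford 1995). If $y$ has the arcsine law on $[y_0-R,y_0+R]$, then
$$\mathbb E\log|y-\zeta|=\log(R/2)+g(\zeta),$$
where $g\ge0$ on $\mathbb C$, and $g(\zeta)=\operatorname{arccosh}(|\zeta-y_0|/R)$ for real $\zeta$ outside the interval. Write $g_a$ for this function on $[1/\rho,1/a]$. Since $|1-\zeta u|=|y-\zeta|/|y|$ for $y=1/u$,
$$\mathbb E_{\nu_a}\log|Q(u)|\ge\log|f(0)|-kg_a(0)+\sum_\zeta g_a(\zeta).$$
For both values of $a$,
$$kg_a(0)=k\log\frac{1+\sqrt{a/\rho}}{1-\sqrt{a/\rho}}\le3k\sqrt{a/\rho}\le0.1.$$

If $f$ flips, then $Q$ has a root in $(0,2\alpha)$. The corresponding $\zeta$ exceeds $1/(2\alpha)$, so $g_{4\alpha}(\zeta)\ge\operatorname{arccosh}3>1.6$. Now average over $a$ and use $\psi(f)\ge\log|Q|-0.1$ on $[0,\rho]$. ∎

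**The vote fails at some depth.** Consider an auxiliary experiment in which $x$ is a uniform string, the clients sample from the instance $(x,w)$, and they vote on $x$ itself. Given $x$ and the public randomness, the votes are independent. Let $P(w)$ be $36$ times the conditional expectation of their sum, so that $|P(w)|\le B$.

Draw $u_1,\dots,u_r$ independently from $\nu$. With $\delta_j$ the point mass at $j$, define
$$w^0=\delta_0,\qquad w^j=(1-u_j)w^{j-1}+u_j\delta_j.$$
Let $b_j$ be the probability that $(-1)^jP(w^j)<2$, over $x$, the public randomness, and the $u_i$.

For $j<r$, put $f_j(u)=P((1-u)w^j+u\delta_{j+1})$. Conditioning each client's vote on its number of examples from level $j+1$ shows that $f_j$ has the form required in Lemma 3.

If $f_j$ does not flip, then either $(-1)^jP(w^j)<2$, or $(-1)^{j+1}f_j(u)<2$ for all $u\in[\alpha,2\alpha]$. The second event is independent of $u_{j+1}$, so it has probability at most $4b_{j+1}$. Summing Lemma 3 over $j$ and using $0\le\psi(P)\le\log B$ gives
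$$\log B\ge\sum_{j<r}\big(-0.2+0.8(1-b_j-4b_{j+1})\big)\ge r\big(0.6-4\max_jb_j\big).$$
Since $r\ge5\log B$, some $J$ has $b_J\ge0.1$. By Lemma 2, the auxiliary vote with weights $w^J$ differs from $(-1)^J$ with probability at least $1/12960$.

**Transfer to the actual problem.** Draw $t$ uniformly and use the instance $(t,w^J)$. Level $J$ has mass at least $\alpha$, so the error is at least $\alpha$ times the error at a point $x\sim\mathcal D_{t,J}$. This point is marginally uniform, is independent of $w^J$, and has label $(-1)^J$.

Because $x$ and $t$ share their first $J$ symbols, $\mathcal D_{t,j}=\mathcal D_{x,j}$ for $j<J$. The distributions $\mathcal D_{t,J}$ and $\mathcal D_{x,J}$ have total variation distance $1/(q-1)$. Higher levels have no mass, and level $j$ has label $(-1)^j$ in both experiments.

The two experiments are therefore within total variation distance $mn/(q-1)\le10^{-5}$. The average error is at least $\alpha(1/12960-10^{-5})\ge\alpha/20000$, and so some instance has at least this error. ∎

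**Soft labels on these instances.** Let $\lambda_i$ be the length of the longest common prefix of $x$ with an example of client $i$, and let the client send $(-1)^{\lambda_i}m^{\lambda_i-r-1}$. The average has sign $(-1)^{\max_i\lambda_i}$.

The maximum equals the level of $x$ except in two cases. Either that level strictly exceeds the levels of all $mn$ examples, or an example on the same level shares the next symbol of $x$. These events have probabilities at most $1/(mn+1)$ and $mn/(q-1)$, so the error is at most $2/(mn)$.

## B Proof of Proposition 2

Let $k=p+1$. In this appendix, $c$ and $C$ denote positive constants that depend only on $p$.

**A perturbed support vector machine.** Give each example $(x,y)$ an independent uniform mark $\xi\in[1,2]$, and read it as the constraint $y\langle w,(x,1)\rangle\ge\xi$ on $w\in\mathbb R^k$. Every finite sample is feasible.

For a set $T$ of constraints, let $w(T)$ be the feasible vector of least norm and $g_T$ its classifier. Let $v(T)$ be the probability that $w(T)$ violates a fresh constraint. The error of $g_T$ is at most $v(T)$. Call $T$ a *basis* if no proper subset has the same solution.

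Almost surely, the constraints of a nonempty sample $S$ that are tight at $w(S)$ have linearly independent normals, because a dependency would impose a linear relation on the marks. By the KKT conditions, a subset of $S$ has solution $w(S)$ exactly when it contains the support of the unique multiplier vector. Hence $S$ contains exactly one basis $T$ whose solution satisfies all of $S$, and $1\le|T|\le k$.

Let $\mu_j(E)$ be the probability that $j$ random constraints form a basis with $v\in E$. The basis of a sample of size $N\ge k$ then satisfies
$$\mathbb P(|T|=j,\ v(T)\in E)=\binom Nj\int_E(1-v)^{N-j}\,d\mu_j(v).\tag{2}$$
Also $\mathbb E\,v(T)\le k/(N+1)$, since the last of $N+1$ constraints can be violated by the solution of the others only if it belongs to the basis of all $N+1$.

For an integer $M\ge1$, let $\mu=\sum_{j=1}^k(M^j/j!)\mu_j$. We claim that
$$\mu([0,1/M])\ge c\qquad\text{and}\qquad\mu([0,\lambda/M])\le C\lambda^k\quad\text{for }\lambda\ge1.\tag{3}$$
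For the first bound, take $N=2kM$. Markov's inequality and (2) give $1/2\le(2k)^k\mu([0,1/M])$.

For the second, suppose first that $\lambda\le M/(2k)$ and take $N=\lfloor M/\lambda\rfloor$. Then $\binom Nj\ge(M/(4\lambda))^j/j!$, and $(1-v)^N\ge1/4$ for $v\le\lambda/M$. So (2) gives $\mu([0,\lambda/M])\le4(4\lambda)^k$. For larger $\lambda$, use that the total mass of $\mu$ is at most $kM^k$.

**The weights.** Let $s=\lfloor c_0\ell\rfloor$ for a sufficiently small constant $c_0$. If $s<2$, each client votes with the machine trained on its whole sample. By Markov's inequality, the majority has error at most $2k/(n+1)$, which suffices.

Otherwise put $b=\lfloor n/((k+3)s)\rfloor\ge2k$ and $M=s^2b\ge cn\ell$. With $\mathsf T_s$ the Chebyshev polynomial, define the degree-$s$ polynomial
$$G(z)=(1-z)\frac{1-\mathsf T_s(1-2z)}{2s^2z}=(1-z)\frac{\sin^2(s\theta)}{s^2\sin^2\theta},\qquad z=\sin^2\theta.$$
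The coefficients of $\mathsf T_s(1-2z)$ alternate in sign, so their moduli sum to $\mathsf T_s(3)\le6^s$. The moduli of the coefficients of $G$ therefore also sum to at most $6^s$.

For $z=1-(1-v)^b$, we have $(1-z)/z\le1/(bv)$. If $v\le1/M$, we also have $z\le1/s^2$ and $s\theta\le\pi/2$. Consequently,
$$0\le G(z)\le\min\{1,1/(Mv)\},\qquad G(z)\ge3/\pi^2\quad\text{if }v\le1/M.\tag{4}$$

**The protocol.** Each client forms $(k+2)s+1$ disjoint blocks of $b$ examples and computes the basis $T$ of the first block. Let $I_i$ indicate that the $i$-th remaining block contains a constraint violated by $w(T)$. Write $G(z)^{k+2}=\sum_ia_iz^i$, let $j=|T|$, and set
$$X(x)=\frac{M^j}{j!\binom bj}\Big(\sum_ia_iI_1\cdots I_i\Big)g_T(x).$$
Then $|X|\le B:=(2s^2)^k6^{(k+2)s}$, and $B\le m^{1/8}$ if $c_0$ is small. The client votes $+1$ with probability $(1+X(x)/B)/2$.

**The error.** Given the first block, the $I_i$ are independent with mean $z=1-(1-v(T))^b$. Thus
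$$\mathbb EX(x)=\mathbb E[\omega\,g_T(x)],\qquad\omega=\frac{M^j}{j!\binom bj}\,G(z)^{k+2}\ge0.$$
Apply (2) with $N=b$. Since $(1-v)^b\ge3/4$ for $v\le1/M$, (3) and (4) give $Z:=\mathbb E\omega\ge c$. Summing over dyadic ranges of $Mv$, they also give
$$\mathbb E[\omega\,v(T)]\le\int v\min\{1,(Mv)^{-k-2}\}\,d\mu(v)\le C/M.$$

Now $h(x)\mathbb EX(x)=Z-2\,\mathbb E[\omega\mathbf 1[g_T(x)\ne h(x)]]$. By Markov's inequality, this is at least $Z/2$ outside a set of mass $C/M$. Hoeffding's inequality at the remaining points bounds the total error by
$$C/M+\exp\big(-mZ^2/(8B^2)\big)\le C/M+\exp(-cm^{3/4}).$$
For $m\ge(\log n)^2$, the last term is at most $C/n^2\le C/(n\ell)$. ∎

## C Proof of Proposition 3

For $k>2d$, expanding (1) in a Neumann series gives
$$A^{-1}=\frac k{k-d}\sum_{j\ge0}\Big(-\frac d{k-d}\Big)^j\Gamma^j=\frac k{k-2d}\,\mathbb E\big[(-1)^J\Gamma^J\big],\tag{5}$$
with $J$ as in Algorithm 1. Let $g_k$ and $\sigma_k$ be the state of the algorithm after step $k$, and put
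$$B_k=\prod_{i=n+1}^k\frac i{i-2d}=\binom k{2d}\Big/\binom n{2d}\le\Big(\frac{ek}n\Big)^{2d}.$$

**Lemma 4.** *Let $n\le k\le M$. Let $\Phi(x_{1:k},g)$ be bounded and invariant under simultaneous permutations of the points and their labels. Then*
$$\mathbb E\big[B_k\sigma_k\Phi(x_{1:k},g_k)\big]=\mathbb E\,\Phi(x_{1:k},h(x_{1:k})).$$

*Proof.* The case $k=n$ is immediate. For $k>n$, define $\Psi(x_{1:k},\cdot)=A^{-1}\Phi(x_{1:k},\cdot)$. For a realizable labeling $g'$ of $x_{1:k-1}$, let $\Phi'(x_{1:k-1},g')$ be the expectation of $\Psi$ after drawing $x_k\sim\mathcal D$ and extending $g'$ by the one-inclusion prediction. Both functions are bounded, and both are permutation invariant because the predictor is equivariant.

By (5) and the induction hypothesis,
$$\mathbb E[B_k\sigma_k\Phi(x_{1:k},g_k)]=\mathbb E[B_{k-1}\sigma_{k-1}\Phi'(x_{1:k-1},g_{k-1})]=\mathbb E\,\Phi'(x_{1:k-1},h(x_{1:k-1})).$$
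The last expression is the mean of $\Psi$ after erasing and predicting coordinate $k$ of the true labeling. By exchangeability, we may erase a uniformly random coordinate instead. It therefore equals
$$\mathbb E\,(A\Psi)(x_{1:k},h(x_{1:k}))=\mathbb E\,\Phi(x_{1:k},h(x_{1:k})).\qquad∎$$

Let $\eta(x)$ be the probability that the one-inclusion predictor errs at $x$ given $M$ correctly labeled random examples. Exchangeability and the out-degree bound give $\mathbb E\,\eta(x)\le d/(M+1)$. Applying Lemma 4 to the mean prediction at a fixed $x$ yields
$$h(x)\,\mathbb EL^i(x)=\frac{1-2\eta(x)}{B_M}.$$
This is at least $1/(2B_M)$ outside a set of mass $4d/(M+1)$. The clients use disjoint data, so their votes at $x$ are independent. By Hoeffding's inequality, the error is at most
$$\frac{4d}{M+1}+\exp\Big(-\frac m{8B_M^2}\Big).$$

Let $K=(m/(8\log(mn)))^{1/(4d)}$. If $K\ge e$, take $M=\lfloor nK/e\rfloor$. Then $B_M^2\le K^{4d}$, and the error is at most $4ed/(nK)+1/(mn)$.

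If $K<e$, take $M=n$. Each client then errs with probability at most $d/(n+1)$, so Markov's inequality bounds the error of the majority by $2d/n\le2ed/(nK)$.

In both cases the stated bound follows from $4e\cdot8^{1/4}+1<20$. ∎

## D Proof of Proposition 4

**The class.** For a prime $q$ and $a\in\mathbb F_q^d$, let $h_a$ label $(z,y)\in\mathbb F_q^d\times\mathbb F_q$ as positive exactly when $\langle a,z\rangle=y$. Take the disjoint union of these domains over all primes, with each $h_a$ negative outside its own part.

A shattered set lies in one part. Imposing its equations one at a time gives a strictly decreasing chain of nonempty affine subspaces of $\mathbb F_q^d$. The VC dimension is therefore at most $d$.

Put $k=d-1$ and $\tilde m=m\max\{1,m/n\}$. By Bertrand's postulate, choose a prime $q\in[q_0,2q_0]$, where $q_0=(en/k)(128k\tilde m)^{1/k}$. Then
$$\theta:=\Big(\frac{en}{kq}\Big)^k\le\frac1{128k\tilde m}.$$
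Let $\mathcal D$ be uniform on the part belonging to $q$, and draw $a$ uniformly.

**One vote barely depends on the target.** Let $P_a$ be the law of a client's sample. Let $P_*$ be the reference law with uniform points and independent labels that are positive with probability $1/q$. The label vector has the same distribution under all these laws. Write $j$ for its number of positive entries, and put $\Lambda_a=dP_a/dP_*$.

For $a\ne a'$, the labels $h_a(x)$ and $h_{a'}(x)$ of a uniform point are independent. Conditionally on the label vector, it follows that
$$\mathbb E_*\Lambda_a=1,\qquad\mathbb E_*\Lambda_a\Lambda_{a'}=1,\qquad\mathbb E_*\Lambda_a^2=q^j(1-1/q)^{-(n-j)}.$$
The functions $f_a=(\Lambda_a-1)\mathbf 1[j<k]$ are thus orthogonal in $L^2(P_*)$, and
$$\|f_a\|^2\le\sum_{j<k}\binom nj\le\frac{2k}n\sum_{j\le k}\binom nj\le\frac{2k}n\,\theta q^k.$$
Moreover, $\mathbb P(j\ge k)\le\binom nkq^{-k}\le\theta$. Any function $\varphi$ of the sample with values in $[0,1]$ therefore satisfies
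$$|\mathbb E_a\varphi-\mathbb E_*\varphi|\le|\mathbb E_*\varphi f_a|+\theta.$$
By Bessel's inequality and Cauchy–Schwarz, for every set $S$ of at least $q^k$ parameters,
$$\frac1{|S|}\sum_{a\in S}|\mathbb E_a\varphi-\mathbb E_*\varphi|\le\theta+\sqrt{2k\theta/n}\le\frac1{4m}.\tag{6}$$

**The consensus.** Fix $U$, the public randomness, and $x=(z,y)$ with $z\ne0$. All of these are independent of $a$. Let $\varphi_i$ be the probability that client $i$ votes $+1$, as a function of its sample. Let $\pi_a$ and $\pi_*$ be the probabilities of a positive consensus under $P_a$ and $P_*$. Coupling the independent votes gives
$$|\pi_a-\pi_*|\le\sum_i|\mathbb E_a\varphi_i-\mathbb E_*\varphi_i|.$$

The sets $\{a:h_a(x)=+1\}$ and $\{a:h_a(x)=-1\}$ each have at least $q^k$ elements. By (6), the mean of $\pi_a$ over either set is within $1/4$ of $\pi_*$. Each set has prior probability at least $1/q$, so the error at $x$ is at least
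$$\frac1q\Big[\Big(1-\pi_*-\frac14\Big)+\Big(\pi_*-\frac14\Big)\Big]=\frac1{2q}.$$
Since $z\ne0$ with probability at least $1/2$, the average error is at least $1/(8q_0)\ge c'(d/n)\tilde m^{-1/(d-1)}$.

For the last claim, treat each client's block of $U$ as private randomness. The votes are then iid given $a$ and $x$. As a function of their common probability of being $+1$, the probability of a positive majority has derivative at most
$$m\binom{m-1}{(m-1)/2}2^{-(m-1)}\le\sqrt m.$$
Hence $|\pi_a-\pi_*|\le\sqrt m\,|\mathbb E_a\varphi_1-\mathbb E_*\varphi_1|$, and the whole argument applies with $\sqrt m$ in place of $m$. ∎
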